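\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Bounding regret under stochastic sampling\\ without a uniform confidence band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many experiments one chooses the distribution of a design and not the design itself. Tonner, Samarov and Kusne proposed an upper confidence bound algorithm for this setting and stated a regret bound that holds at horizon $T$ with probability $1-\delta$. We give one short, self-contained proof for discrete and continuous search spaces. It uses no grid, no smoothness and no union bound over points. The explicit form of their theorem needs a correction, because it is false when $\delta$ is extremely small. We prove it with its exact constant whenever $T\ge 400\log^2(2/\delta)$, and for all $T$ and $\delta$ after adding one term. Two examples show that the threshold and the added term both have the right order. The asymptotic form of their theorem follows without restriction.
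\end{abstract}

\section{Introduction}

Some laboratory procedures deliver a random design in place of a requested one. In mutagenesis, for instance, the experimenter fixes a starting sequence and a mutation rate, and chance decides which variant is measured. Tonner, Samarov and Kusne \cite{tsk} adapted Bayesian optimization to such procedures. Their algorithm, SS-GPUCB, picks the sampling distribution under which an upper confidence bound has the largest mean. Their main theorem, stated once for finite and once for continuous search spaces, bounds its regret by the usual GP-UCB bound times $\sqrt K$. Here $K$ is the size of the search space times the largest sampling density.

The proof in \cite{tsk} has a gap. Its Lemmas 1 and 2 use the information gain to bound the sum of posterior variances at an arbitrary fixed point, whereas that bound is valid along the points actually sampled. The gap cannot be closed completely: Section~\ref{sec:examples} gives counterexamples to both explicit inequalities, at very small failure probabilities.

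In this paper we prove the corrected theorem by a shorter route. Because the sampling densities are bounded, the confidence interval need not hold at every point. It suffices that the amount by which it fails is small in $L^2$, and one Gaussian integral shows this. The whole proof occupies Appendices~\ref{app:pre} and~\ref{app:main}. It uses no result from \cite{tsk} or from the bandit literature.

\section{Background}

\paragraph{Gaussian processes}
Let $(D,\nu)$ be a measure space with $V=\nu(D)<\infty$. The two cases of \cite{tsk} are a finite set with counting measure and $[0,r]^d$ with Lebesgue measure. Integrals over $D$ are against $\nu$, and $\|\cdot\|$ is the norm of $L^2(\nu)$. The objective $f$ is a jointly measurable centered Gaussian process with kernel $k$, and $s^2:=\sup_x k(x,x)\in(0,1]$.

We observe $y_t=f(x_t)+\epsilon_t$ with independent $N(0,\sigma^2)$ noise, and write $\F_t$ for the history after $t$ observations. Each $x_t$ is chosen using only $\F_{t-1}$ and fresh randomness. Given $\F_t$, the value $f(x)$ is then normal with mean and variance
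\[
\mu_t(x)=\mathbf k_t(x)^\top(\Sigma_t+\sigma^2I)^{-1}\mathbf y_t,\qquad
\sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(\Sigma_t+\sigma^2I)^{-1}\mathbf k_t(x),
\]
where $\Sigma_t=(k(x_i,x_j))_{i,j\le t}$, $\mathbf k_t(x)=(k(x_i,x))_{i\le t}$ and $\mathbf y_t=(y_i)_{i\le t}$ \cite{rw}. Put
\[
\gamma_T=\sup_{x_1,\dots,x_T\in D}\tfrac12\log\det(I+\sigma^{-2}\Sigma_T),\qquad C_1=\frac{8}{\log(1+\sigma^{-2})}.
\]
Points may repeat in the supremum, as they must when $T>|D|$.

\paragraph{Upper confidence bounds}
Srinivas et al.\ \cite{skks} bounded the regret of GP-UCB by $\sqrt{C_1T\beta_T\gamma_T}$, plus a constant on continuous domains. We use their optimism argument, and Lemma~\ref{lem:info} below is their variance bound. Their confidence band comes from a union bound over points. On a continuous domain this calls for a growing grid and a tail bound on the derivatives of $f$, and \cite{tsk} follows the same plan.

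\paragraph{Randomly drawn queries}
Related algorithms have been analyzed for uncertain inputs \cite{oor}, random contexts \cite{kk19} and partly controlled variables \cite{tay,hnt}. Those results concern linear objectives or objectives of bounded RKHS norm, with different confidence parameters, so they do not give the theorem of \cite{tsk}. The usual tool for randomized queries is the concentration of conditional means of Kirschner and Krause \cite[Lemma~3]{kk18}, who also note that a cost in $\log(1/\delta)$ is unavoidable. Lemma~\ref{lem:mart} is a variant, proved by a classical exponential supermartingale \cite{freedman}.

We know of no valid earlier proof of the theorem. The shortest repair we can assemble from the literature combines the band of \cite{skks} with the lemma of \cite{kk18}. It treats the two kinds of domain separately, needs a further argument to pass between grid points and sampled points, and does not recover the stated constant for small $K$.

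\paragraph{Doing without a uniform band}
Russo and Van Roy \cite{rvr} bound Bayesian regret by integrating the amount by which $f$ exceeds its upper confidence bound, and summing over finitely many actions. Mandl and Kekkonen \cite{mk} apply Markov's inequality to the cost of failed confidence events. In work on smoothed regret \cite{klsz,zm}, a bounded comparator density takes the place of continuity of the reward. Lemma~\ref{lem:over} combines these ideas in $L^2(\nu)$.

\section{Optimization with a chosen sampling distribution}

We are given probability densities $p_\theta$ on $D$, for $\theta\in\Theta$, all bounded by $\pi^*$. Put $K=V\pi^*$, so that $K\ge1$. In round $t$, SS-GPUCB \cite[Algorithm~1]{tsk} computes
\[
\alpha_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1},\qquad
\theta_t\in\argmax_{\theta\in\Theta}\int p_\theta\,\alpha_t,
\]
draws $x_t$ from $p_t:=p_{\theta_t}$, and observes $y_t$. Let $\theta^*$ maximize $\int p_\theta f$. We assume that these maximizers exist and are chosen measurably. As in the theorems of \cite{tsk}, regret is measured against the best distribution:
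\[
r_t=\int(p_{\theta^*}-p_t)f\ \ge 0,\qquad R_T=\sum_{t=1}^T r_t .
\]

\subsection{The stated bounds}

Write
\[
B_T=\sqrt{C_1T\beta_T\gamma_TK}.
\]
The main text of \cite{tsk} asserts that $R_T=\mathcal O^*(B_T)$, where $\mathcal O^*$ hides logarithmic factors. Its Theorems A.1 and A.2 make this explicit. They assert that, with probability at least $1-\delta$,
\begin{align}
R_T&\le B_T &&\text{for finite $D$, with } \beta_t=2\log\frac{|D|\pi^2t^2}{6\delta},\label{eq:disc}\\
R_T&\le B_T+\frac{\pi^2}{3} &&\text{for $D=[0,r]^d$, with } \beta_t=2\log\frac{2\pi^2t^2}{3\delta}+2d\log(t^2\omega).\label{eq:cont}
\end{align}
In \eqref{eq:cont}, $\omega=dbr\sqrt{\log(4da/\delta)}$, and it is assumed that
\begin{equation}\label{eq:smooth}
\Pr\big(\sup\nolimits_x|\partial f/\partial x_j|>u\big)\le ae^{-u^2/b^2}\qquad(u>0,\ j=1,\dots,d).
\end{equation}
The printed Theorem A.1 omits the factor $t^2$ and has $\delta\in\{0,1\}$. We read these as misprints, since Lemma 3 of \cite{tsk} requires summable failure probabilities and $\delta\in(0,1)$.

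\subsection{Bounding the regret}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $T\ge1$ and $L=\log(2/\delta)$. Run SS-GPUCB with any nondecreasing sequence satisfying
\begin{equation}\label{eq:beta}
\beta_t\ge 2\log\frac{\pi^2t^2}{3\delta}.
\end{equation}
Then each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $R_T\le B_T+6s\sqrt{\beta_T}\,L\le\big(1+3L/\sqrt{KT}\big)B_T$.
\item[(b)] $R_T\le B_T$, provided that $KT\ge400L^2$.
\item[(c)] $\E[R_T\mid f]\le B_T$.
\end{enumerate}
\end{theorem}

Part (a) contains the $\mathcal O^*$ statement for all $T$ and $\delta$. Part (b) gives \eqref{eq:disc} and \eqref{eq:cont} with their exact constants; Appendix~\ref{app:cases} checks the two choices of $\beta_t$. For example, with $\delta=0.05$, $|D|=1024$ and $\pi^*\ge1/2$, it applies to every $T\ge11$. Part (c) shows that no correction is needed once the regret is averaged over the draws and the noise.

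The proof yields more. With $H_T=\sum_{t\le T}1/t$ and $M=\min\{2,K\}$, it shows that with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
R_T\le\frac45\sqrt{C_1T\beta_T\gamma_TM}+\frac{\sqrt3}{\pi}\,s\sqrt K\,H_T+\frac{128}{25}\,s\sqrt{\beta_T}\,L .
\end{equation}
Thus the factor $\sqrt K$ need only multiply a term that is logarithmic in $T$.

\section{Examples}\label{sec:examples}

We now show that \eqref{eq:disc} and \eqref{eq:cont} cannot hold for all $T$ and $\delta$.

\paragraph{Objective functions}
Let $f=Zg$ with $Z\sim N(0,1)$, so that $k(x,x')=g(x)g(x')$. In the discrete example, $D=\{0,1\}$ and $g(x)=x$. In the continuous example, $D=[0,1]$ and $g(x)=(2x-1)_+^2$, where $u_+=\max\{u,0\}$. Since $\sup|f'|=4|Z|$, condition \eqref{eq:smooth} holds with $a=1$ and $b=\sqrt{32}$. In both examples the kernel has rank one and $\max g=1$, so $\gamma_T=\frac12\log(1+T\sigma^{-2})$.

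\paragraph{Sampling distributions}
The set $D_0=\{g=0\}$ has measure $V/2$. We allow two densities. The first, $p$, is uniform. The second, $q$, equals $3/(2V)$ on $D_0$ and $1/(2V)$ elsewhere. Both are positive everywhere, and $K=3/2$. The number $\Delta=\int(p-q)g$ is $1/4$ in the discrete example and $1/12$ in the continuous one.

\begin{proposition}\label{prop:lower}
Let $T\ge m\ge7$ be integers. In both examples, for any noise variance and any positive $\beta_t$,
\[
\Pr\big(R_T\ge\Delta\,m^{3/2}\big)>e^{-2m}.
\]
\end{proposition}

\begin{proof}
While all samples lie in $D_0$, the posterior equals the prior and $\alpha_t=\sqrt{\beta_t}\,g$. As $\Delta>0$, the algorithm chooses $p$. Its next sample then lies in $D_0$ with probability $1/2$, whatever the value of $Z$. Let $\phi$ be the standard normal density. We have
\[
\Pr(Z\le-\sqrt m)\ge\phi(\sqrt m+1)\ge \frac{e^{-m-1}}{\sqrt{2\pi}}>\frac{e^{-m}}{7}.
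\]
Hence the event $\{x_1,\dots,x_m\in D_0,\ Z\le-\sqrt m\}$ has probability greater than $(2e)^{-m}/7$, which exceeds $e^{-2m}$ for $m\ge7$. On this event $q$ is optimal, and each of the first $m$ rounds costs $|Z|\Delta\ge\Delta\sqrt m$. Later rounds have nonnegative regret.
\end{proof}

Take $\delta=e^{-2m}$ with $m$ large, and $m\le T\le m^2$. Both \eqref{eq:disc} and \eqref{eq:cont} give $\beta_T=4m+O(\log m)\le5m$, as does the misprinted version of \eqref{eq:disc}. Therefore
\[
B_T^2=6T\beta_T\,\frac{\log(1+T\sigma^{-2})}{\log(1+\sigma^{-2})}\le30\,mT\,\frac{\log(1+T\sigma^{-2})}{\log(1+\sigma^{-2})}.
\]

\paragraph{The added term is necessary}
Let $\sigma=1$ and $T=m$. Then $B_T=O(m\sqrt{\log m})$, while $R_T\ge m^{3/2}/12$ with probability greater than $\delta$. So \eqref{eq:disc} and \eqref{eq:cont} are false, even with $B_T$ multiplied by any constant. The excess has the same order $m^{3/2}$ as the term $\sqrt{\beta_T}\,L$ in part (a). For a numerical instance, the discrete example with $m=10^4$ has $B_T<180{,}000$ and $\Delta m^{3/2}=250{,}000$.

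The same event refutes Lemma 2 of \cite{tsk}. On it $\sum_{t\le T}\sigma_{t-1}^2(1)=T$, while $C_1\gamma_T/4=\log_2(1+T)$.

\paragraph{The threshold has the right order}
Let $\sigma^2=1/T$. The ratio of logarithms above is then at most $2$, so $B_T^2\le60mT$. For $m\le T\le m^2/10^4$ this gives $B_T+\pi^2/3<m^{3/2}/12$. Both stated bounds therefore fail for $T$ as large as $\log^2(1/\delta)/40{,}000$. Thus, for bounded $K$, the condition in part (b) cannot be weakened by more than a constant factor.

\section{Conclusion}

The regret of SS-GPUCB can be bounded on any finite measure space from three elementary estimates: a determinant identity, a Gaussian integral and an exponential moment. The asymptotic theorem of \cite{tsk} holds as stated. Its explicit form holds once $T$ exceeds a constant multiple of $\log^2(2/\delta)$, and can fail below a smaller multiple. We have not determined the best constant in this threshold.

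\begin{thebibliography}{99}\small
\bibitem{freedman} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability} 1(6), 1973.
\bibitem{hnt} V. V. Hoang, Q. A. H. Nguyen and H. T. Tran. Bayesian optimization for unknown cost-varying variable subsets with no-regret costs. arXiv:2412.15863, 2024.
\bibitem{kk18} J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. \emph{COLT}, 2018. arXiv:1801.09667.
\bibitem{kk19} J. Kirschner and A. Krause. Stochastic bandits with context distributions. \emph{NeurIPS}, 2019. arXiv:1906.02685.
\bibitem{klsz} A. Krishnamurthy, J. Langford, A. Slivkins and C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. arXiv:1902.01520, 2019.
\bibitem{mk} M. Mandl and H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.
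\bibitem{oor} R. Oliveira, L. Ott and F. Ramos. Bayesian optimisation under uncertain inputs. \emph{AISTATS}, 2019. arXiv:1902.07908.
\bibitem{rw} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{rvr} D. Russo and B. Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research} 39(4), 2014. arXiv:1301.2609.
\bibitem{skks} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Transactions on Information Theory} 58(5), 2012.
\bibitem{tay} S. S. Tay, C. S. Foo, D. Urano, R. Leong and B. K. H. Low. Bayesian optimization with cost-varying variable subsets. \emph{NeurIPS}, 2023.
\bibitem{tsk} P. D. Tonner, D. V. Samarov and A. G. Kusne. Designing over uncertain outcomes with stochastic sampling Bayesian optimization. arXiv:1911.02106, 2019.
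\bibitem{zm} Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: efficient learning in continuous action spaces. arXiv:2207.05849, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Preliminary estimates}\label{app:pre}

Sums run over $1\le t\le T$. Put $G=C_1\gamma_T/4$, so that $B_T=2\sqrt{GKT\beta_T}$. Condition \eqref{eq:beta} implies $\beta_t\ge2.38+4\log t\ge2H_t$.

\begin{lemma}[\cite{skks}]\label{lem:info}
Every sequence $x_1,\dots,x_T$ satisfies $\sum_t\sigma_{t-1}^2(x_t)\le G$. In particular $s^2\le G$.
\end{lemma}

\begin{proof}
By concavity, $u\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}u)$ for $u\in[0,1]$. Successive Schur complements give $\det(I+\sigma^{-2}\Sigma_T)=\prod_t(1+\sigma^{-2}\sigma_{t-1}^2(x_t))$. Hence $\log(1+\sigma^{-2})\sum_t\sigma_{t-1}^2(x_t)\le2\gamma_T$, which is the first claim. The first term of the sum is $k(x_1,x_1)$ with $x_1$ arbitrary, which gives the second.
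\end{proof}

The next lemma replaces the confidence band.

\begin{lemma}\label{lem:over}
Let $w_t=\big(|f-\mu_{t-1}|-\sqrt{\beta_t}\,\sigma_{t-1}\big)_+$ and $S=\sum_t\|w_t\|$. Then
\[
\E S^2\le\frac{3\delta}{4\pi^2}\,s^2VH_T^2 .
\]
\end{lemma}

\begin{proof}
Let $z=\sqrt{\beta_t}$. For $u\ge0$ we have $u^2e^{-zu}\le4/(ez)^2\le1/4$. So, for $Z$ standard normal with density $\phi$,
\[
\E(|Z|-z)_+^2=2\int_0^\infty u^2\phi(u+z)\,du
=2e^{-z^2/2}\int_0^\infty u^2e^{-zu}\phi(u)\,du\le\frac{e^{-\beta_t/2}}4\le\frac{3\delta}{4\pi^2t^2}.
\]
Given $\F_{t-1}$, the variable $w_t(x)$ is distributed as $\sigma_{t-1}(x)(|Z|-z)_+$, and $\sigma_{t-1}(x)\le s$. Integrating over $x$ gives $\E\|w_t\|^2\le3\delta s^2V/(4\pi^2t^2)$. Finally, $(\E S^2)^{1/2}\le\sum_t(\E\|w_t\|^2)^{1/2}$ by the triangle inequality.
\end{proof}

The last lemma passes from the sampled points to the sampling distributions.

\begin{lemma}\label{lem:mart}
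Fix $c>0$ and let $U=\sum_t\int p_t\,(\sigma_{t-1}-c)_+$. Then $\E[U\mid f]\le G/(4c)$, and with probability at least $1-\delta/2$,
\[
U\le\frac{8G}{25c}+\frac{64}{25}\,sL .
\]
\end{lemma}

\begin{proof}
Let $X_t=(\sigma_{t-1}(x_t)-c)_+/s\in[0,1]$ and $m_t=\E[X_t\mid\F_{t-1},f]$. Since $x_t$ is drawn from $p_t$, we have $U=s\sum_tm_t$. Since $(u-c)_+\le u^2/(4c)$, Lemma~\ref{lem:info} gives $\sum_tX_t\le G/(4cs)$ on every run. Taking expectations given $f$ proves the first claim.

By convexity, $e^{-u/2}\le1-(1-e^{-1/2})u\le1-\frac{25}{64}u$ on $[0,1]$. Hence $\E[e^{-X_t/2}\mid\F_{t-1},f]\le e^{-25m_t/64}$, and iterating gives
\[
\E\exp\Big(\tfrac{25}{64}\sum_tm_t-\tfrac12\sum_tX_t\Big)\le1 .
\]
By Markov's inequality, the exponent is at most $L$ with probability at least $1-\delta/2$. In that case $\frac{25}{64}U/s\le G/(8cs)+L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

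\paragraph{One round}
Write $p=p_t$ and $q=p_{\theta^*}$. The choice of $\theta_t$ gives $\int(p-q)\alpha_t\ge0$, and the definition of $w_t$ gives $-w_t\le\alpha_t-f\le2\sqrt{\beta_t}\,\sigma_{t-1}+w_t$. Therefore
\[
r_t\le\int(p-q)(\alpha_t-f)\le2\sqrt{\beta_t}\int(p-q)_+\,\sigma_{t-1}+\int|p-q|\,w_t .
\]
As $p$ and $q$ are probability densities bounded by $\pi^*$,
\[
\int(p-q)_+=\frac12\int|p-q|\le\frac M2,\qquad \|p-q\|^2\le\int(p^2+q^2)\le2\pi^*,
\]
where $M=\min\{2,K\}$. In the first integral of the bound on $r_t$, use $\sigma_{t-1}\le c+(\sigma_{t-1}-c)_+$ and $(p-q)_+\le p$. In the second, use Cauchy--Schwarz. Summing over $t$, we obtain on every run
\begin{equation}\label{eq:path}
R_T\le2\sqrt{\beta_T}\,\Big(\frac{cMT}2+U\Big)+\sqrt{2\pi^*}\,S .
\end{equation}
The right side does not involve $\theta^*$, so the dependence of $\theta^*$ on $f$ causes no difficulty.

\paragraph{The two random terms}
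Take $c=\frac45\sqrt{G/(MT)}$, so that $cMT/2+8G/(25c)=\frac45\sqrt{GMT}$. By Lemma~\ref{lem:over} and Markov's inequality for $S^2$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:S}
\sqrt{2\pi^*}\,S\le\frac{\sqrt3}{\pi}\,s\sqrt K\,H_T .
\end{equation}
Substituting this and Lemma~\ref{lem:mart} into \eqref{eq:path} proves \eqref{eq:master}.

\paragraph{Comparison with $B_T$}
We have $B_T\ge2s\sqrt{KT\beta_T}\ge2s\sqrt{2KTH_T}$, and $\sqrt3/(2\sqrt2\,\pi)<1/5$. So the three terms of \eqref{eq:master}, divided by $B_T$, are at most
\[
\frac45\sqrt{\frac MK},\qquad\frac15\sqrt{\frac{H_T}T},\qquad\frac{2.56\,L}{\sqrt{KT}} .
\]
The first two sum to at most $1$, which proves (a).

Under the hypothesis of (b), the third is at most $0.128$. If $K\ge4$, the first two sum to at most $\frac45\sqrt{1/2}+\frac15<0.87$. If $K<4$, then $T>100\log^22>48$. This gives $H_T/T\le(1+\log T)/T<1/9$, so they sum to at most $\frac45+\frac1{15}<0.87$. This proves (b).

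For (c), take expectations in \eqref{eq:path} given $f$, and use $\E[U\mid f]\le G/(4c)\le8G/(25c)$. By Jensen's inequality, $\E[S\mid f]$ has second moment at most $\E S^2$, so it too satisfies \eqref{eq:S} with probability at least $1-\delta/2$. Thus $\E[R_T\mid f]$ is bounded by the first two terms of \eqref{eq:master}, and hence by $B_T$. \qed

\subsection{Discrete and continuous distributions}\label{app:cases}

\paragraph{Discrete case}
The sequence in \eqref{eq:disc} satisfies \eqref{eq:beta} when $|D|\ge2$. When $|D|=1$ the regret is zero.

\paragraph{Continuous case}
The sequence in \eqref{eq:cont} satisfies \eqref{eq:beta} when $\omega\ge1$. This is the case implicitly treated in \cite{skks,tsk}, where $t^2\omega$ counts grid points along an axis. Theorem~\ref{thm:main} then applies directly, and neither \eqref{eq:smooth} nor the term $\pi^2/3$ is needed.

For completeness, suppose that $\omega<1$ and the $\beta_t$ are still nonnegative, so that the algorithm is defined. By \eqref{eq:smooth}, with probability at least $1-\delta/4$ the function $f$ varies by at most $\omega$ over $D$. The rounds with $t^2\omega<1$ then cost at most $\sum_tt^{-2}<\pi^2/3$ in total. The remaining rounds satisfy \eqref{eq:beta} with $\delta/2$ in place of $\delta$. For the sum over those rounds, \eqref{eq:S} therefore fails with probability at most $\delta/4$, and Lemma~\ref{lem:mart} is unchanged. The failure probabilities add up to $\delta$, so the conclusions of Theorem~\ref{thm:main} hold with $\pi^2/3$ added, as in \eqref{eq:cont}.

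\end{document}
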